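# Multiobjective mixed self-duality and complementarity involving cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-dual multiobjective mixed symmetric programs are built from skew-symmetric kernels. Under convexity assumptions, their zero-value solutions solve a complementarity problem governed by the diagonal derivative of the kernels. We ask which problems arise in this way. Let $K\subset R^l$ be a closed convex pointed cone with interior. Every smooth strongly $K$-monotone field on $R^n$ with bounded derivatives has a skew-symmetric $K$-convex kernel if and only if $n=1$ or $K$ is simplicial. In every other case, some such field has no kernel even with quasiconvex scalarizations. For every $K$, however, all smooth strongly $K$-monotone complementarity problems can be represented after adjoining $l-1$ free variables. For the circular cone, $n\ge4$ and strongly $K$-convex kernels, at least $(l-2)/2$ such variables can be necessary.

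## 1. Introduction

Programs that coincide with their own duals were studied in the quadratic case by Dorn [1]. Mond and Cottle [2] showed that the symmetric dual programs of Dantzig et al. [3] are self-dual when the kernel is skew symmetric. Bazaraa and Goode [4] introduced cone constraints into symmetric duality, and Weir and Mond [5] treated several objectives. Later, Suneja et al. [6] and Khurana [7] allowed a general ordering cone $K$ in the Wolfe and Mond–Weir models, respectively. Ahmad and Husain [8] combined the two models and observed that skew-symmetric kernels make the mixed pair self-dual.

These works start from a given kernel. For one objective, the converse question is answered by Krauss [9]: every maximal monotone operator is the diagonal subdifferential of a skew-symmetric saddle function. John [10] considered related representations in consumer theory. Galichon and Ghoussoub [11] extended Krauss's theorem to $N$-cyclically monotone fields. Armstrong and Mourrat [12] obtained uniformly convex $C^{1,1}$ self-dual representatives of Lipschitz, uniformly monotone maps. In all these results the representing function is real valued.

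Motivated by the self-duality section of [8], we ask which complementarity problems come from self-dual programs ordered by a cone. Krauss's theorem supplies a kernel for each weight separately, but a multiobjective program needs kernels that depend linearly on the weight. We show that, for smooth strongly $K$-monotone fields with bounded derivatives in two or more variables, such kernels always exist precisely when $K$ is simplicial. A Mond–Weir block does not remove the obstruction. Additional variables do remove it, and we determine their worst-case number, for strongly $K$-convex kernels, up to a factor of about two. We are not aware of earlier results on this question for vector-valued kernels.

Throughout, the invexity maps of [8] are $\eta(x,u)=x-u$, and pseudoconvexity is imposed on each scalarization.

## 2. Notations and preliminaries

Let $K\subset R^l$ be a closed convex pointed cone with nonempty interior, and let $K^*$ be its positive polar cone. Fix $e\in\operatorname{int}K$ and put $\Lambda=\{\lambda\in K^*:\lambda e=1\}$, a compact set. The cone $K$ is *simplicial* if it is generated by a basis of $R^l$. This always holds for $l\le2$. Juxtaposition denotes inner and matrix products. For $w\in R^l$ and $a\in R^n$, $w\otimes a$ is the $l\times n$ matrix $(w_ia_j)$.

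**Definition 2.1.** A *field* on $R^n$ is a continuous map $F$ from $R^n$ to the $l\times n$ matrices. It is *$K$-monotone* if
$$(F(x)-F(y))(x-y)-c|x-y|^2e\in K\quad\text{for all }x,y$$
with $c=0$, and *strongly $K$-monotone* if this holds with some $c>0$. It is *regular* if it is strongly $K$-monotone and $C^\infty$, and each derivative of positive order is bounded.

Write $Q_F(x,\xi)=\frac{d}{dt}F(x+t\xi)\xi\,\big|_{t=0}$. For a $C^1$ field, the condition above is equivalent to $\lambda Q_F(x,\xi)\ge c|\xi|^2$ for all $x,\xi$ and all $\lambda\in\Lambda$.

**Definition 2.2.** A *kernel* on $R^n$ is a $C^1$ map $k:R^n\times R^n\to R^l$ with $k(x,y)=-k(y,x)$. Its field is $F(x)=\nabla_xk(x,x)$. The kernel is *$K$-convex*, *pseudoconvex* or *quasiconvex* if every function $\lambda k(\cdot,y)$, $\lambda\in\Lambda$, is respectively convex, pseudoconvex or quasiconvex. It is *strongly $K$-convex* if these functions are strongly convex with a common modulus.

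**Remark 2.1.** $K$-convex kernels are pseudoconvex, and pseudoconvex kernels are quasiconvex [13, Chapter 9]. A $K$-convex kernel satisfies $k(x,y)-F(y)(x-y)\in K$. Interchanging $x,y$ and adding shows that its field is $K$-monotone.

**Lemma 2.1.** *Let $k$ be a quasiconvex kernel with field $F$, and let $\lambda\in K^*$. If $x\in[x_1,x_2]$ and $\lambda F(x_i)(y-x_i)>0$ for $i=1,2$, then $\lambda k(x,y)<0$.*

**Proof.** A differentiable quasiconvex function $\varphi$ satisfies $\varphi(y)>\varphi(u)$ whenever $\nabla\varphi(u)(y-u)>0$. Hence $\lambda k(y,x_i)>\lambda k(x_i,x_i)=0$, that is, $\lambda k(x_i,y)<0$. Quasiconvexity of $\lambda k(\cdot,y)$ gives the result. □

**Lemma 2.2.** *Let $F$ be a $C^\infty$ field defined near a closed solid ellipsoid $E$, with $Q_F(x,\xi)\in\operatorname{int}K$ for $x\in E$ and $\xi\ne0$. Then $F$ agrees on $E$ with a regular field $F_c+e\otimes\nabla\varphi$, where $F_c$ is smooth with compact support and $\varphi$ is smooth and convex. It also agrees on $E$ with a bounded $K$-monotone field.*

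**Proof.** Write $E=\{\rho\le1\}$ with $\rho(x)=|T(x-x_0)|$ and $T$ invertible. By compactness, there are $c,\delta>0$ such that $\lambda Q_F\ge c|\xi|^2$ on $\{\rho\le1+2\delta\}$ for all $\lambda\in\Lambda$. Let $\chi$ be a smooth cutoff supported in this set and equal to $1$ on $\{\rho\le1+\delta\}$.

Choose a smooth $\psi$ that vanishes on $[0,1]$, with $\psi''>0$ on $(1,\infty)$ and $\psi''=1$ on $[2,\infty)$. Then $\psi\circ\rho$ is convex and its derivatives of order at least two are bounded. Its Hessian is uniformly positive definite on $\{\rho\ge1+\delta\}$. So $\chi F+Ne\otimes\nabla(\psi\circ\rho)$ is regular for large $N$.

For the last assertion, take $\psi''$ positive and integrable on $(1,\infty)$ instead. Uniform positivity is then needed only on the compact set $\{1+\delta\le\rho\le1+2\delta\}$. □

The next lemma expresses a failure of the Riesz interpolation property. It is close in spirit to the kite–square characterization of nonsimplicial cones by Aubrun et al. [14].

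**Lemma 2.3.** *If $K$ is not simplicial, there are $w_1,w_2\in K$, $w\in R^l$ and $\lambda_0,\dots,\lambda_3\in K^*$ such that $\lambda_1,\lambda_2,\lambda_3$ are linearly independent and*
$$\lambda_1+\lambda_2=\lambda_0+\lambda_3,\qquad \lambda_1w_1=\lambda_2w_2=0,\qquad w_1-w,\ w_2-w\in K,\qquad \lambda_0w>0. \tag{1}$$

**Proof.** Each of $K,K^*$ is the closed convex hull of its exposed rays [15, §18]. Hence $K$ has more than $l$ exposed rays, while $K^*$ has $l$ linearly independent exposed generators. On each ray of $K$, one of these generators is positive. Therefore one generator $\mu$ is positive at two vectors $w_1,w_2$ lying on distinct exposed rays of $K$.

Let $\lambda_i\in K^*$ vanish on $K$ exactly along the ray of $w_i$. Then $\lambda_1+\lambda_2\in\operatorname{int}K^*$. Take $\lambda_0$ to be a small positive multiple of $\mu$, so that $\lambda_3=\lambda_1+\lambda_2-\lambda_0\in K^*$.

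Evaluation at $w_1,w_2$ shows that $\lambda_1,\lambda_2$ are independent. It also shows that a relation $\lambda_0=a\lambda_1+b\lambda_2$ would force $a,b>0$, placing the exposed generator $\lambda_0$ in $\operatorname{int}K^*$. This is impossible, so $\lambda_1,\lambda_2,\lambda_3$ are independent.

Let $z\in K$ vanish on $K^*$ exactly along the ray of $\lambda_0$. Choose $\varepsilon>0$ with $\lambda_0(w_i-\varepsilon e)>0$ for $i=1,2$. Both inequalities persist in a neighbourhood of $\lambda_0/(\lambda_0e)$ in $\Lambda$. On the rest of $\Lambda$, $\lambda z$ has a positive lower bound. Thus $w=\varepsilon e-Nz$ satisfies (1) for large $N$. □

## 3. Mixed self-dual programs

Let $n=n_1+n_2$ and $C=C_1\times C_2$, where $C_i\subseteq R^{n_i}$ are closed convex cones with nonempty interiors. Call $(f,g)$ *admissible* if $f$ is a $K$-convex kernel on $R^{n_1}$ and $g$ is a pseudoconvex kernel on $R^{n_2}$. The mixed pair of [8] is then as follows.

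**(VP)** $K$-Minimize $\;P(x,y,\lambda)=f(x^1,y^1)+g(x^2,y^2)-[y^1\nabla_{y^1}\lambda f(x^1,y^1)]e$

Subject to
$$-\nabla_{y^1}\lambda f(x^1,y^1)\in C_1^*,\qquad -\nabla_{y^2}\lambda g(x^2,y^2)\in C_2^*,$$
$$y^2\nabla_{y^2}\lambda g(x^2,y^2)\ge0,\qquad x\in C,\quad\lambda\in\Lambda.$$

**(VD)** $K$-Maximize $\;f(u^1,v^1)+g(u^2,v^2)-[u^1\nabla_{x^1}\lambda f(u^1,v^1)]e$

Subject to
$$\nabla_{x^1}\lambda f(u^1,v^1)\in C_1^*,\qquad \nabla_{x^2}\lambda g(u^2,v^2)\in C_2^*,$$
$$u^2\nabla_{x^2}\lambda g(u^2,v^2)\le0,\qquad v\in C,\quad\lambda\in\Lambda.$$

By skew symmetry, $(x,y,\lambda)\mapsto(y,x,\lambda)$ interchanges the feasible sets and reverses the sign of the objective. A feasible point of (VP) is *weakly efficient* if no feasible value lies in its value minus $\operatorname{int}K$. The definition for (VD) is analogous.

**Remark 3.1.** The cases $n_2=0$ and $n_1=0$ give the Wolfe and Mond–Weir pairs. We assume pseudoconvexity of each $\lambda g$ because weak duality requires scalar inequalities, such as (13) and (14) of [8]. A relation $d\notin-\operatorname{int}K$ does not by itself determine the sign of $\lambda d$.

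Let $F(x)=(F^1(x^1),F^2(x^2))$, where $F^1,F^2$ are the fields of $f,g$. For $\lambda\in\Lambda$, consider the complementarity problem
$$\mathrm{CP}(\lambda F,C):\qquad x\in C,\qquad \lambda F(x)\in C^*,\qquad \lambda F(x)x=0.$$

**Theorem 3.1** (*Zero-Value Solutions*). *Let $(f,g)$ be admissible and $\lambda\in\Lambda$. A point $x$ solves $\mathrm{CP}(\lambda F,C)$ if and only if $(x,y,\lambda)$ is feasible for (VP), with value zero, for some $y$. In that case one may take $y=x$, and $(x,x,\lambda)$ is weakly efficient for both programs.*

**Proof.** Let $(x,y,\lambda)$ be feasible and $v\in C$. Concavity of $\lambda f(x^1,\cdot)$ and the first constraint give
$$\lambda f(x^1,v^1)\le\lambda f(x^1,y^1)-y^1\nabla_{y^1}\lambda f(x^1,y^1).$$
The next two constraints give $(v^2-y^2)\nabla_{y^2}\lambda g(x^2,y^2)\le0$, so $\lambda g(x^2,v^2)\le\lambda g(x^2,y^2)$. Hence
$$\lambda P(x,y,\lambda)\ge\lambda f(x^1,v^1)+\lambda g(x^2,v^2). \tag{2}$$
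Taking $v=x$ yields $\lambda P\ge0$, so no feasible value lies in $-\operatorname{int}K$. If $P=0$, then $v=x$ maximizes the right side of (2) over $C$. Thus $\lambda F(x)(v-x)\ge0$ for all $v\in C$, which is $\mathrm{CP}(\lambda F,C)$.

Conversely, a solution satisfies $\lambda F^i(x^i)\in C_i^*$ and $\lambda F^i(x^i)x^i=0$ for $i=1,2$. So $(x,x,\lambda)$ is feasible with value zero, and is therefore weakly efficient. Self-duality gives the assertion for (VD). □

## 4. Existence of kernels

We begin with a smooth form of Krauss's theorem. The convexification in the proof is the one used in [11].

**Lemma 4.1.** *For $l=1$, $K=R_+$ and $e=1$, every regular field is the field of a strongly convex $C^\infty$ kernel.*

**Proof.** Choose $c>0$ such that $G(x)=F(x)-cx$ is monotone, and let $L$ be a Lipschitz constant of $G$. Define
$$U(x,y)=\inf\Big\{\sum t_iG(x_i)(x_i-y):\ t_i\ge0,\ \sum t_i=1,\ \sum t_ix_i=x\Big\},$$
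where the sums are finite. This function is convex in $x$ and concave in $y$. By monotonicity it lies between $G(y)(x-y)$ and $G(x)(x-y)$. Hence $h(x,y)=\frac12(U(x,y)-U(y,x))$ is finite, skew symmetric and convex–concave, and so continuous. It satisfies
$$G(y)(x-y)\le h(x,y)\le G(x)(x-y). \tag{3}$$

Let $\omega_\delta$ be a standard mollifier supported in the ball of radius $\delta$. Mollifying $h$ by $\omega_\delta$ in each variable gives a convex $C^\infty$ kernel $h_\delta$, with field $G_\delta$. For $x',y'$ within $\delta$ of $x$, (3) gives
$$|h(x',y')-G(x)(x'-y')|\le2L\delta^2.$$
Since $\|\nabla\omega_\delta\|_{L^1}=O(1/\delta)$, it follows that $\sup|G_\delta-G|=O(\delta)$.

Take $\delta=\varepsilon^3$ and put
$$\tilde h(x,y)=\int h_\delta(x-z,y-z)\,\omega_\varepsilon(z)\,dz.$$
This is a convex $C^\infty$ kernel with field $G_\delta*\omega_\varepsilon$. The remainder
$$S=G-G_\delta*\omega_\varepsilon=(G-G*\omega_\varepsilon)+(G-G_\delta)*\omega_\varepsilon$$
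has uniform $C^2$ norm $O(\varepsilon+\delta\varepsilon^{-2})=O(\varepsilon)$.

Fix an even, compactly supported smooth function $\chi$ with $\chi(0)=1$, and set
$$k(x,y)=\tilde h(x,y)+\chi(x-y)\,S\!\left(\tfrac{x+y}2\right)(x-y)+\tfrac c2\left(|x|^2-|y|^2\right).$$
This kernel has field $F$. The Hessian of the middle term is uniformly $O(\varepsilon)$, so $k$ is strongly convex for small $\varepsilon$. □

**Theorem 4.1** (*Existence*). *If $K$ is simplicial or $n=1$, every regular field on $R^n$ is the field of a strongly $K$-convex $C^\infty$ kernel.*

**Proof.** For $n=1$, take $k(x,y)=\int_y^xF(t)\,dt$. If $K$ is generated by a basis $v_1,\dots,v_l$, write $F=\sum v_i\otimes F_i$. The dual basis lies in $K^*$, so each $F_i$ is a regular scalar field. Apply Lemma 4.1 to each $F_i$ and take $k=\sum k_iv_i$. □

**Theorem 4.2** (*Nonexistence*). *If $K$ is not simplicial and $n\ge2$, some regular field on $R^n$ is not the field of any quasiconvex kernel.*

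**Proof.** Fix the vectors of Lemma 2.3. Call a field *obstructed* if there are points $p\in[p_1,p_2]$ and $q\in[q_1,q_2]$ such that, for $i=1,2$,
$$\lambda_1F(p_i)(q-p_i)>0,\qquad \lambda_2F(p)(q-p)>0,\qquad \lambda_3F(q)(p-q)>0, \tag{4}$$
$$\lambda_0F(q_i)(p-q_i)>0. \tag{5}$$
If such a field had a quasiconvex kernel $k$, Lemma 2.1 and skew symmetry would give
$$\lambda_1k(p,q)<0,\qquad \lambda_2k(p,q)<0,\qquad \lambda_3k(p,q)>0,\qquad \lambda_0k(p,q)>0. \tag{6}$$
This contradicts $\lambda_1+\lambda_2=\lambda_0+\lambda_3$. It therefore suffices to construct a regular obstructed field.

On the strip $\{(a,b):0<b<3\}$, define the locally Lipschitz maps
$$A=\Big(a+4b-4,\ \ 4-4a-\frac{(2-|a|)^2}{b}\Big),\qquad B=\Big(a-1,\ -\frac{(a-1)^2}{b}\Big),$$
$$D=\big(b-1,\ \max\{b-1,0\}-a\big).$$
These maps were suggested by expansive motions of planar linkages; see [16]. Away from the lines $a=0$ and $b=1$, and with $\sigma=\operatorname{sgn}a$,
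$$Q_A=\Big(\xi_1+\frac{2\sigma-a}{b}\,\xi_2\Big)^2,\qquad Q_B=\Big(\xi_1+\frac{1-a}{b}\,\xi_2\Big)^2,\qquad Q_D=1_{\{b>1\}}\,\xi_2^2.$$
Consequently
$$Q_A+Q_B\ge\frac{(2\sigma-1)^2}{2b^2}\,\xi_2^2\ge\frac{Q_D}{18}.$$
Put
$$F_0=18\,(w_2\otimes A+w_1\otimes B)-w\otimes D.$$
For $\lambda\in K^*$, the number $\theta=\min\{\lambda w_1,\lambda w_2\}$ satisfies $\theta\ge\max\{0,\lambda w\}$ by (1). Therefore, almost everywhere,
$$\lambda Q_{F_0}\ge\theta\,(18Q_A+18Q_B-Q_D)\ge0. \tag{7}$$

For $0<s<1$, take
$$q=(0,1),\qquad q_1=(0,\tfrac12),\qquad q_2=(0,2),$$
$$p=(s,1-s),\qquad p_1=(-2s,1-s),\qquad p_2=(2s,1-s).$$
Substitution gives
$$A(p_i)(q-p_i)=D(p_i)(q-p_i)=0,\qquad B(p)(q-p)=D(p)(q-p)=0,$$
$$A(q)=D(q)=0,\qquad B(q)(p-q)=0.$$
Since $\lambda_1w_1=\lambda_2w_2=0$, all expressions in (4) vanish for $F_0$.

As $s\to1$, we have $p\to(1,0)$. Then $A(q_i)(p-q_i)$ and $B(q_i)(p-q_i)$ tend to zero, while $D(q_i)(p-q_i)$ tends to $-\frac12$ for $i=1$ and to $-1$ for $i=2$. Since $\lambda_0w>0$, we can fix $s<1$ so that $F_0$ satisfies (5).

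By linear independence, choose $d\in R^l$ with $\lambda_1d=\lambda_2d=1$ and $\lambda_3d=-1$. Add the constant field $\varepsilon\, d\otimes(0,1)$ to $F_0$. Every expression in (4) becomes $\varepsilon s>0$, and (5) persists for small $\varepsilon$. Inequality (7) is unaffected.

The six points lie in a closed ellipse contained in the strip. Mollify the field near this ellipse and add a small positive multiple of $e\otimes(a,b)$. The strict inequalities persist, and (7) shows that Lemma 2.2 applies. We obtain a regular obstructed field on $R^2$. For $n>2$, append the columns $x_3e,\dots,x_ne$ and use the same points with the remaining coordinates zero. □

Applying Theorems 4.1 and 4.2 to each block answers the question for the mixed model.

**Corollary 4.1.** *Fix $n_1,n_2$. Every pair of regular fields $F^1$ on $R^{n_1}$ and $F^2$ on $R^{n_2}$ arises from an admissible pair $(f,g)$ if and only if $K$ is simplicial or $\max\{n_1,n_2\}\le1$.*

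**Remark 4.1.** For every $K$, an affine $K$-monotone field has the $K$-convex kernel $F(\frac{x+y}2)(x-y)$. The obstruction is therefore absent for affine fields. Among continuous fields it is typical, as the next theorem shows.

**Theorem 4.3** (*Generic Nonexistence*). *Let $K$ be nonsimplicial and $n\ge2$. The fields of $K$-convex kernels are nowhere dense among all $K$-monotone fields on $R^n$, for the topology of uniform convergence on compact sets.*

**Proof.** Let $\mathcal O$ consist of the $K$-monotone fields $F$ such that $F-T$ is obstructed for some constant matrix $T$. This set is open. It contains no field of a $K$-convex kernel $k$, because $k(x,y)-T(x-y)$ would be a $K$-convex kernel for $F-T$.

By the preceding proof and Lemma 2.2, there is a bounded obstructed $K$-monotone field $G$. Given a $K$-monotone field $F$ and $\varepsilon>0$, put $F_r(x)=F(x)+\varepsilon G(x/r)$ for $r>0$. At each of the six points $x$ used for $G$,
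$$F_r(rx)-F(0)\to\varepsilon G(x)\quad\text{as }r\to0.$$
Rescaling the points does not change the signs in (4) and (5), so $F_r\in\mathcal O$ for small $r$. Since $\sup|F_r-F|\le\varepsilon\sup|G|$, the set $\mathcal O$ is dense. □

## 5. Self-duality with additional variables

We now require only the solutions to agree, and allow additional free variables.

**Definition 5.1.** A kernel on $R^n\times R^m$, with field $G$, *represents* a field $F$ on $R^n$ with $m$ additional variables if the following holds. For every $\lambda\in\Lambda$ and every closed convex cone $C\subseteq R^n$ with nonempty interior, the solution set of $\mathrm{CP}(\lambda G,C\times R^m)$ projects onto that of $\mathrm{CP}(\lambda F,C)$.

By Theorem 3.1, a $K$-convex representing kernel turns all these problems into self-dual Wolfe pairs. A pseudoconvex one turns them into self-dual Mond–Weir pairs.

**Theorem 5.1** (*Representation*). *For every $K$, each strongly $K$-monotone $C^\infty$ field on $R^n$ is represented by a strongly $K$-convex $C^\infty$ kernel with $l-1$ additional variables.*

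**Proof.** Strong monotonicity gives $r>0$ such that $\lambda F(x)x>0$ for $|x|=r$ and $\lambda\in\Lambda$. For any $K$-monotone field that agrees with $F$ on the closed ball of radius $r$, this inequality extends along rays to $|x|\ge r$. All such fields therefore have the same complementarity solutions. By Lemma 2.2, we may assume that $F=F_c+e\otimes\nabla\varphi$ is regular.

Let $H=\{\lambda:\lambda e=1\}$, and choose a linear map $L:R^l\to R^{l-1}$ that is injective on $H$. Since $F$ has bounded first derivatives, $\lambda Q_F\ge c|\xi|^2$ holds, for some $c>0$, for all $\lambda$ in a compact convex neighbourhood $\Lambda'$ of $\Lambda$ in $H$.

There is a smooth map $\pi:R^{l-1}\to\Lambda'$, with bounded derivatives, such that $\pi(L\lambda)=\lambda$ for $\lambda\in\Lambda$. To obtain it, mollify the nearest-point projection onto $L\Lambda'$ with a small even mollifier, and apply $(L|_H)^{-1}$.

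The scalar field
$$(x,z)\mapsto(\pi(z)F(x),\,Nz)=(\pi(z)F_c(x)+\nabla\varphi(x),\,Nz)$$
has bounded derivatives. Its quadratic form in the direction $(\xi,\zeta)$ is at least $c|\xi|^2-M|\xi||\zeta|+N|\zeta|^2$, with $M$ independent of $N$. Hence it is regular for large $N$. Let $h$ be its kernel from Lemma 4.1, and put
$$k\big((x,z),(y,z')\big)=h\big((x,z),(y,z')\big)\,e-NL^{\mathsf T}(z-z').$$
This kernel is strongly $K$-convex, and its field satisfies
$$\lambda G(x,z)=\big(\pi(z)F(x),\ N(z-L\lambda)\big),\qquad\lambda\in\Lambda.$$
Since $(C\times R^{l-1})^*=C^*\times\{0\}$, the point $(x,z)$ is a solution exactly when $z=L\lambda$ and $x$ solves $\mathrm{CP}(\lambda F,C)$. □

Lower bounds require a version of Lemma 2.1 for representing kernels.

**Lemma 5.1.** *Let $F_0$ satisfy the hypotheses of Lemma 2.2 on an ellipsoid $E\subset R^d$, and let $n>d$. Write $\hat x=(x,1,0,\dots,0)\in R^n$. There is a regular field $F$ on $R^n$ with the following property. Suppose that a quasiconvex kernel $k$ represents $F$ with $m$ additional variables. If $x_1,x_2,y\in E$, $x\in[x_1,x_2]$, $\lambda\in K^*$ and*
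$$\lambda F_0(x_i)(y-x_i)>0\quad(i=1,2),$$
*then some $z\in R^m$ satisfies $\lambda k((\hat x,z),(\hat y,z'))<0$ for all $z'\in R^m$.*

**Proof.** For $(x,s,t)\in R^d\times R\times R^{n-d-1}$, consider the field
$$\big(F_0(x),\ \ -F_0(x)x+N(s-1)e,\ \ e\otimes t\big).$$
For large $N$, its quadratic form lies in $\operatorname{int}K$ for $x\in E$ and every nonzero direction. Apply Lemma 2.2 on an ellipsoid in $E\times R^{n-d}$ with central section $\{\hat x:x\in E\}$. The resulting regular field satisfies
$$F(\hat x)\hat x=0,\qquad F(\hat x)(\hat y-\hat x)=F_0(x)(y-x)\qquad(x,y\in E).$$

Normalize $\lambda$ to lie in $\Lambda$, and put $a_i=\lambda F(\hat x_i)\neq0$. Then $\hat x_i$ solves $\mathrm{CP}(\lambda F,C)$ for the half-space $C=\{v:a_iv\ge0\}$. Hence the field $G$ of $k$ satisfies $\lambda G(\hat x_i,z_i)=(t_ia_i,0)$ for some $z_i$ and some $t_i\ge0$. If $t_i=0$, representation for $C=R^n$ would give $a_i=0$. So $t_i>0$, and for every $z'$,
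$$\lambda G(\hat x_i,z_i)\big((\hat y,z')-(\hat x_i,z_i)\big)=t_i\,\lambda F_0(x_i)(y-x_i)>0.$$
Choose $z$ so that $(\hat x,z)$ lies on the segment joining the points $(\hat x_i,z_i)$, and apply Lemma 2.1. □

**Theorem 5.2** (*Necessity of Additional Variables*).

(a) *If $K$ is not simplicial and $n\ge3$, some regular field on $R^n$ has no quasiconvex representing kernel with $m=0$.*

(b) *Let $K=\{(y_0,y')\in R\times R^{l-1}:y_0\ge|y'|\}$, with $l\ge3$, and let $n\ge4$. There is a regular field on $R^n$ for which every strongly $K$-convex representing kernel has $m\ge(l-2)/2$.*

**Proof.** (a) Apply Lemma 5.1 to the regular obstructed field on $R^2$, with $E$ containing its six points. A representing kernel with $m=0$ would satisfy (6) at $(\hat p,\hat q)$, which is impossible.

(b) Here $K^*=K$. For $\nu$ in the unit sphere $\Sigma$ of $R^{l-1}$, write $\lambda_\nu=(1,\nu)$.

The norm $\|\cdot\|_1$ is nonconstant on each great circle of $\Sigma$, because plane sections of its unit ball are polygons. By compactness, its oscillation on every great circle is at least some $\delta>0$. The sets
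$$\Sigma_\pm=\{\nu\in\Sigma:\cos(2\pi\|\nu\|_1/\delta)=\pm1\}$$
are therefore disjoint, compact and centrally symmetric, and each meets every great circle.

Choose $\varepsilon>0$ with $|\nu+\mu|<2-2\varepsilon$ for all $\nu\in\Sigma_+$ and $\mu\in\Sigma_-$. Choose $\nu_1,\dots,\nu_r\in\Sigma_+$ such that every $\nu\in\Sigma_+$ has $\nu\nu_j>1-\varepsilon/2$ for some $j$. Choose $\mu_1,\dots,\mu_r\in\Sigma_-$ likewise, allowing repetitions. Put
$$\alpha_j=(1-\varepsilon,-\nu_j),\qquad\beta_j=(1-\varepsilon,-\mu_j).$$
Then $\alpha_i+\beta_j\in\operatorname{int}K$ for all $i,j$. Moreover, for $\nu\in\Sigma_+$ and $\mu\in\Sigma_-$,
$$\min_j\lambda_\nu\alpha_j<-\varepsilon/2,\qquad\min_j\lambda_\mu\beta_j<-\varepsilon/2. \tag{8}$$

Take smooth even functions $\alpha:R\to\operatorname{conv}\{\alpha_j\}$ and $\beta:R\to\operatorname{conv}\{\beta_j\}$, with bounded derivatives, such that $\alpha(j)=\alpha_j$ and $\beta(j)=\beta_j$. On the slab $0<t<1$ in $R^3$, define
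$$F_0(t,a,b)=\Big[t\,\alpha\Big(\frac at\Big)-(1-t)\,\beta\Big(\frac b{1-t}\Big)\Big]\otimes(1,0,0)+Ne\otimes\Big(\frac{b^2}{1-t}-\frac{a^2}t,\ a,\ b\Big).$$
For a direction $(\tau,\xi,\eta)$, put $\xi_1=\xi-\tau a/t$ and $\eta_1=\eta+\tau b/(1-t)$. Differentiation gives
$$Q_{F_0}=\tau^2(\alpha+\beta)+\tau(\xi_1\alpha'-\eta_1\beta')+N(\xi_1^2+\eta_1^2)e.$$
The sum $\alpha+\beta$ stays in a compact subset of $\operatorname{int}K$. So we can fix $N$ such that $Q_{F_0}\in\operatorname{int}K$ for all nonzero directions.

For small $s>0$, take
$$p=(1-s,0,0),\qquad p_j^\pm=(1-s,\ \pm j(1-s),\ 0),$$
$$q=(s,0,0),\qquad q_j^\pm=(s,\ 0,\ \pm j(1-s)).$$
As $s\to0$,
$$F_0(p_j^\pm)(q-p_j^\pm)\to-\alpha_j,\qquad F_0(q_j^\pm)(p-q_j^\pm)\to-\beta_j.$$
By (8), we can fix $s$ with the following two properties.

- For each $\nu\in\Sigma_+$, some $j$ satisfies $\lambda_\nu F_0(p_j^\pm)(q-p_j^\pm)>0$ for both signs.
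- For each $\mu\in\Sigma_-$, some $j$ satisfies $\lambda_\mu F_0(q_j^\pm)(p-q_j^\pm)>0$ for both signs.

These finitely many points lie in an ellipsoid inside the slab. Let $F$ be the corresponding field from Lemma 5.1.

Suppose that a strongly $K$-convex kernel $k$ represents $F$ with $l-2m\ge3$. Put
$$\Phi(z,z')=k((\hat p,z),(\hat q,z')),\qquad\bar\lambda=(1,0)\in R\times R^{l-1}.$$
The function $\bar\lambda\Phi$ is strongly convex–concave, so it has a saddle point $(z_0,z_0')$. The subspace
$$\{\lambda\in R^l:\nabla(\lambda\Phi)(z_0,z_0')=0\}$$
contains $\bar\lambda$ and has dimension at least $l-2m\ge3$. It therefore contains $R\times\Pi$ for some two-dimensional subspace $\Pi\subseteq R^{l-1}$.

Take $\nu\in\Sigma_+\cap\Pi$. Lemma 5.1 gives $z$ with $\lambda_\nu\Phi(z,z_0')<0$. The convex function $\lambda_\nu\Phi(\cdot,z_0')$ is stationary at $z_0$, so $\lambda_\nu\Phi(z_0,z_0')<0$. The same holds for $-\nu$, and averaging gives $\bar\lambda\Phi(z_0,z_0')<0$.

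Now take $\mu\in\Sigma_-\cap\Pi$. Lemma 5.1 and skew symmetry give $z'$ with $\lambda_\mu\Phi(z_0,z')>0$. Concavity and stationarity yield $\lambda_\mu\Phi(z_0,z_0')>0$. Averaging over $\pm\mu$ gives $\bar\lambda\Phi(z_0,z_0')>0$, a contradiction. □

## 6. Conclusion

In two or more variables, every regular field has a skew-symmetric kernel of Wolfe or Mond–Weir type exactly when the ordering cone is simplicial. For every ordering cone, $l-1$ additional variables suffice to express smooth strongly monotone complementarity problems as self-dual programs. For circular cones, $n\ge4$ and strongly $K$-convex kernels, the worst-case number lies between $(l-2)/2$ and $l-1$, and its exact value remains open. The nonexistence results do not cover general invexity maps $\eta$, or the weaker vector form of pseudoinvexity used in [7,8].
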